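# Limits of Peer-to-Peer Least-Squares Estimation When the Schedule Is Known in Advance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sensors that measure a scalar parameter in independent Gaussian noise and carry only a small state from one step to the next. Flooding gives a node the maximum-likelihood estimate from all measurements that can reach it. We ask how close a small state can come when all links and measurement times are known in advance, so that the weights can be optimized offline. In the worst case almost everything is lost. For every $\epsilon>0$ and all large $N$ we construct an explicit time-varying network, of size polynomial in $N$, with a designated set of receivers. Nearly all receivers are reached by at least $N$ measurements. Yet under every linear scheme with at most $N^\gamma$ real state variables, where $\gamma>0$ depends on $\epsilon$, nearly all of them have error variance at least $N^{-\epsilon}$ when the schedule ends. The weights may be negative, matrix-valued and of unlimited precision. On related networks a polynomial loss remains with $N^{1-\delta}$ variables, and the loss can recur forever with infinitely many measurements. On exponentially large networks, the bound $N^{-\epsilon}$ also holds for the worst-case mean-square error of arbitrary nonlinear schemes with $N^\gamma$ bits of state.

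**Keywords:** distributed algorithms, sensor networks, least-squares, lower bounds.

## 1. INTRODUCTION

In a network with cycles, a measurement can reach a node along many paths. Flooding removes the duplicates by storing every measurement with a label. A diffusion scheme stores a few numbers, and accepts that some measurements are counted more often than others. Xiao, Boyd and Lall [16, 17] showed that, for finitely many measurements, this imbalance vanishes in the limit under very weak connectivity. They also stressed that the estimates used in practice are the intermediate ones. In this paper we show that there are networks on which no choice of weights makes those estimates competitive with flooding, even if the designer is told the entire future of the network.

### 1.1 Estimation with a small state

We use the scalar model of [17]. Node $i$ measures

$$y_i(t)=\theta+v_i(t),\qquad t\in\mathcal T_i,$$

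where the $v_i(t)$ are independent standard Gaussian variables. At time $t$ it communicates with its neighbors $\mathcal N_i(t)$ in an undirected graph $\mathcal G(t)$. The graphs and the sets $\mathcal T_i$ form the *schedule*, which is deterministic.

A *linear scheme of dimension $k$* has states $x_i(t)\in\mathbf R^k$, initially zero, with temporal and spatial updates

$$x_i(t_+)=F_i(t)x_i(t)+g_i(t)y_i(t),\qquad x_i(t+1)=\sum_{j\in\mathcal N_i(t)\cup\{i\}}W_{ij}(t)\,x_j(t_+). \tag{1}$$

Here $g_i(t)=0$ if $t\notin\mathcal T_i$. Otherwise the coefficients are arbitrary, and may depend on the whole schedule. Counters, identifiers and information matrices are therefore free, since they do not depend on the measured values. Space-time diffusion [17] is an example with $k=1$. Ratio consensus, momentum methods and covariance intersection [6] also have this form.

The linear functions of $x_i(t)$ are the combinations $\langle w,y\rangle$ of the measurements with $w$ in some subspace $V$ of dimension at most $k$. The best unbiased estimate from $x_i(t)$ has variance $1/M_i(t)$, where

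$$M_i(t)=\sup_{w\in V\setminus\{0\}}\frac{\langle w,\mathbf 1\rangle^2}{\|w\|^2}, \tag{2}$$

with $M_i(t)=0$ if $V=\{0\}$. We call $M_i(t)$ the *effective number of measurements*.

Let $N_i(t)$ be the number of measurements that can reach node $i$ by time $t$. Flooding has variance $1/N_i(t)$, so $M_i(t)\le N_i(t)$. With $n$ nodes, equality is possible for $k=n$: keep, for each sensor, the sum of the longest initial segment of its measurements received so far.

### 1.2 The weight design problem

The *weight design problem* is to choose the coefficients in (1), given the schedule and a small $k$, so that $M_i(t)$ is close to $N_i(t)$ at most nodes. For a single receiver this is easy: select one path from each measurement so that the paths form a tree, and add along it. The question is whether a few variables can serve many receivers that share the same relays.

Positive results use structure in the network. Channel filters remove duplicates exactly on trees [5]. Consensus-based estimators can be asymptotically efficient when the graphs are i.i.d. and connected on average [7].

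The negative results closest to ours fix the rule that the nodes follow. Stolarczyk et al. [13] and Dasaratha and He [4] let each agent in a known feedforward network pass on its own best scalar estimate. They show that shared predecessors can destroy almost all of the information, and our construction starts from their motif of relays with both shared and private inputs. Lower bounds for a fixed regression rule on acyclic networks appear in [8, 11]. Olshevsky and Tsitsiklis [10] bound the convergence time of smooth averaging rules with one real state variable. Sum-networks [12, 14] concern the rate of exact summation over finite fields, and recursive products of networks are used to amplify coding gaps in [2].

We know of no earlier polynomial bound on the statistical loss that holds for all weights on a known network. The main difficulty is subtraction: a designer can send samples of the shared inputs along with the sums, and use them to cancel the double counting.

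### 1.3 Outline

In §2 we introduce layered networks, and in §3 we state the results for finitely many measurements. In §4 we construct the networks. In §5 we prove the results for linear schemes, and in §6 we extend them to infinitely many measurements. The proof for nonlinear schemes is in the appendix.

## 2. LAYERED NETWORKS

A *layered network* has layers $0,\ldots,H$, with edges only between consecutive layers. The nodes of layer $0$ are *sources*, and those of layer $H$ are *sinks*. The *inputs* of a node are its neighbors in the preceding layer. Its *past* $P(v)$ is the set of sources from which it is reached by moving up through the layers.

In the associated schedule, each source takes one measurement at time $0$, and $\mathcal G(t)$ consists of the edges between layers $t$ and $t+1$. Thus $N_o(H)=|P(o)|$ for each sink $o$.

A node in layer $t\ge1$ holds no data before time $t$. So a linear scheme of dimension $k$ gives a *$k$-assignment*: a family of subspaces $V_v$ of the space of vectors indexed by the sources, such that

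$$\dim V_v\le k,\qquad V_j\subseteq\mathbf Re_j\ \text{ for sources } j,\qquad V_v\subseteq\sum_{v'\text{ input of }v}V_{v'}\ \text{ otherwise}.$$

Vectors in $V_v$ are supported on $P(v)$. We prove the linear bounds for all $k$-assignments.

## 3. LIMITS WITH A KNOWN SCHEDULE

In each theorem the network is fixed first, and the scheme may depend on it.

**THEOREM 1.** *For every $\epsilon>0$ there are $\gamma>0$ and $C$ with the following property. For all large $N$ there is an explicit layered network, with at most $N^C$ nodes and $H\le C$, such that for every linear scheme of dimension $k\le N^\gamma$, all but a fraction $1/N$ of the sinks satisfy*

$$N_o(H)\ge N,\qquad M_o(H)\le N^\epsilon .$$

Forwarding a single measurement gives $M_o(H)=1$. So in the worst case, optimal design with a fixed number of variables does not improve on this in the exponent of $N$. The next result shows that a polynomial loss remains until the state is almost as large as the data.

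**THEOREM 2.** *For every $\delta\in(0,1)$ there is $C$ with the following property. For all large $N$ there is an explicit layered network, with at most $N^C$ nodes and $H=2$, such that for every linear scheme of dimension $k\le N^{1-\delta}$, all but a fraction $1/N$ of the sinks satisfy $N_o(H)\ge N$ and $M_o(H)\le N^{1-\delta/20}$.*

In an *$s$-bit scheme*, each state takes at most $2^s$ values. The state $x_i(t+1)$ is any measurable function of the states and new measurements at $\mathcal N_i(t)\cup\{i\}$, and of a random seed shared by all nodes. These functions may depend on the whole schedule.

**THEOREM 3.** *For every $\epsilon>0$ there are $\gamma>0$ and $C$ with the following property. For all large $N$ there is a layered network, with at most $\exp(N^C)$ nodes and $H\le C$, such that for every $s$-bit scheme with $s\le N^\gamma$, all but a fraction $N^{-\gamma}$ of the sinks satisfy $N_o(H)\ge N$ and*

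$$\sup_{|\theta|\le1}\mathbf E\,(\hat\theta_o-\theta)^2\ge N^{-\epsilon}$$

*for every estimate $\hat\theta_o$ computed from $x_o(H)$ and the seed.*

These are worst-case statements. The networks have large degrees, the constants are very large, and we make no claim about geometric graphs.

## 4. CONSTRUCTION OF THE NETWORKS

From now on $q$ is a large prime, and constants do not depend on $q$. Call a pair of positive integers $(\nu,\mu)$ *achievable* if, for every $a>0$, there are constants $c\in(0,1]$ and $C$ such that for every large $q$ some network with at most $q^C$ nodes and $C$ layers has the following properties. Probabilities refer to a uniformly random sink $o$.

* **(a)** Always $|P(o)|\le q^\nu$, and with probability at least $1-q^{-a}$ we have $|P(o)|\ge cq^\nu$.
* **(b)** For every $q$-assignment, with probability at least $1-q^{-a}$ we have $|\langle w,\mathbf 1\rangle|\le q^\mu\|w\|$ for all $w\in V_o$.

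One sink joined to $q^2$ sources shows that $(2,1)$ is achievable.

**PROPOSITION 4.** *If $(\nu,\mu)$ is achievable and $R=2\nu+5$, then $\big(R(\nu+2\mu),\,R(\mu+3)\big)$ is achievable.*

The idea is as follows. We stack $R$ stages of a network that is already inefficient, and place below them relays that each read one source in each of $m$ slots. At each stage, the inputs share their sources in a small set of slots. Each input also serves many other nodes, with other shared sets. So weight on its private sources forces weight on its shared sources, up to an error that does not grow with $m$. These errors act like new measurements, and the later stages combine them inefficiently.

### 4.1 Blocks

Let $\mathcal U$ be a network for $(\nu,\mu)$, with source set $\Lambda$ and sink set $\Omega$, and put $K=q^\nu$. Identify $\Lambda$ with a subset of $\mathbf F_q^\ell$, for a constant $\ell$. The set of *slots* is $I=\mathbf F_q^r$, with $r=2R\mu$, and $m=q^r$.

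Fix an even constant $p$. Let $\mathcal P$ be the space of polynomial functions $I\to\mathbf F_q$ of total degree less than $p$. The values of a uniformly random element of $\mathcal P$ are uniform and $p$-wise independent. Indeed, among any $p$ points, a product of $p-1$ affine functions can vanish at all but a chosen one.

The sources of the new network are the pairs $(i,z)$, where $i\in I$ and

$$z=(z_{gh})_{1\le g\le h\le R},\qquad z_{gh}\in\mathbf F_q^\ell .$$

An *address map* is a function $\tau:i\mapsto z$ whose coordinates all lie in $\mathcal P$. Given $u_1,\ldots,u_h\in\mathcal P$ and $\lambda\in\Lambda$, let $\Delta_h(\lambda)$ be the address map whose $(g,h)$ component is $u_g(i)\lambda$ for each $g\le h$, and whose other components vanish.

We define nodes called *blocks* recursively. For each address map $\tau$, the block $b_0(\tau)$ has the $m$ sources $(i,\tau(i))$ as inputs. For $h=1,\ldots,R$, and for each choice of

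$$\tau,\qquad u_1,\ldots,u_h\in\mathcal P,\qquad \omega_1,\ldots,\omega_{h-1}\in\Omega,$$

we add a copy of $\mathcal U$ whose source $\lambda$ is identified with

$$b^\lambda=b_{h-1}\big(\tau+\Delta_h(\lambda);\,u_1,\ldots,u_{h-1};\,\omega_1,\ldots,\omega_{h-1}\big).$$

The sink $\omega_h$ of this copy is the block $b_h=b_h(\tau;u_1,\ldots,u_h;\omega_1,\ldots,\omega_h)$. We call the $b^\lambda$ its *children*, and call a child *active* if $\lambda\in P(\omega_h)$. There are at most $K$ active children.

The sinks of the new network are the blocks $b_R$. It has $q^{O(1)}$ nodes and $O(1)$ layers.

### 4.2 Shared and private sources

A uniformly random sink corresponds to independent uniform choices of $\tau$, the $u_h$ and the $\omega_h$. For the analysis we draw one more independent $u_{R+1}\in\mathcal P$. The *depth* of slot $i$ is the largest $d\in\{0,\ldots,R+1\}$ such that $u_1(i)=\cdots=u_d(i)=0$.

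The sources of $P(b_h)$ in slot $i$ have addresses

$$\tau(i)+\sum_{g\le h}\Delta_g(\lambda_g)(i),\qquad \lambda_g\in P(\omega_g).$$

The $g$th term is zero if the slot has depth at least $g$, and is injective in $\lambda_g$ otherwise. Different terms affect different components. This gives the first two facts below, and the third holds because $\tau$ is uniform on a vector space containing $\Delta_h(\lambda)$.

* **(S1)** In a slot of depth at least $h$, the past of $b_h$ has exactly one source, and all its children share it.
* **(S2)** In a slot of depth less than $h$, the pasts of the children $b^\lambda$, $\lambda\in\Lambda$, are disjoint.
* **(S3)** For fixed $\lambda$, replacing $\tau$ by $\tau+\Delta_h(\lambda)$ preserves the joint distribution of all the choices. In particular, the identity of $b^\lambda$ is independent of $(u_h,u_{h+1})$.

Clearly $|P(b_R)|\le mK^R=q^{R(\nu+2\mu)}$. Except with probability at most $q^{-p}$, the polynomial $u_1$ is nonzero, and then it vanishes on at most a fraction $p/q\le1/2$ of the slots. In that case

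$$|P(b_R)|\ge\frac m2\prod_{h=1}^R|P(\omega_h)|. \tag{3}$$

This proves (a) for the new network, if $p$ and the exponent $a$ used for $\mathcal U$ are large enough.

Let $\mathbf 1_d$ be the indicator vector of the sources in slots of depth $d$, and put $f_h=\mathbf 1_{h-1}-q\mathbf 1_h$. With $c_h=1+q+\cdots+q^{h-1}\le2q^R$, we have

$$\mathbf 1=\sum_{h=1}^Rc_hf_h+\big(c_{R+1}\mathbf 1_R+\mathbf 1_{R+1}\big). \tag{4}$$

By (S1), the vector in parentheses has at most $m$ nonzero entries in the past of a sink. It remains to control the $f_h$.

Given $u_1,\ldots,u_{h-1}$, let $F$ be the set of slots of depth at least $h-1$, and let $\zeta_i$ be the value of $f_h$ in slot $i\in F$. The $\zeta_i$ are determined by $u_h$ and $u_{h+1}$. They are $p$-wise independent, with

$$\zeta_i=\begin{cases}1&\text{with probability }1-1/q,\\ -q&\text{with probability }(1-1/q)/q,\\ 0&\text{with probability }1/q^2,\end{cases} \tag{5}$$

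so $\mathbf E\,\zeta_i=0$. The *private* slots are $B=\{i\in F:\zeta_i=1\}$, and the *shared* slots are $A=F\setminus B$.

## 5. LINEAR SCHEMES WITH A FINITE NUMBER OF MEASUREMENTS

We write $w_S$ for the restriction of $w$ to $S$, and $w^{\le h}$ for its restriction to the sources in slots of depth at most $h$. The symbol $C_p$ denotes constants depending on $p$.

### 5.1 One child

A child can isolate a few coordinates. The next lemma says that, outside these, it cannot distinguish shared slots from private ones.

**LEMMA 5.** *Let $V\subseteq\mathbf R^F$ have dimension at most $k$, and let the $\zeta_i$ be $p$-wise independent with distribution (5). There is a set $L\subseteq F$, depending only on $V$, with $|L|\le kq$, such that with probability at least $1-C_pkq^{-p/2}$ every $w\in V$ satisfies*

$$\|w_{F\setminus L}\|\le2\|w_B\|,\qquad \Big|\sum_{i\in F\setminus L}\zeta_iw_i\Big|\le q^2\sqrt k\,\|w_{F\setminus L}\|. \tag{6}$$

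*Proof.* We may assume $k\le q^p$, since otherwise the statement is vacuous. We use the reweighting lemma of Cohen et al. [3, Lemma 1]. It states that for any matrix with $k$ columns and any $\alpha>0$, one can scale at most $k/\alpha$ rows by factors in $[0,1]$ so that every leverage score is at most $\alpha$.

Taking $\alpha=1/q$ gives a diagonal matrix $D$, with entries in $[0,1]$ and equal to one outside a set $L$ of size at most $kq$. The rows $\rho_i$ of an orthonormal basis matrix of $DV$ satisfy $\|\rho_i\|^2\le1/q$.

Let $X=\sum_{i\in A}\rho_i\rho_i^T$. Then $\|X\|\le1$ and $\mathbf EX$ is $1/q$ times the identity. The matrix Chernoff bound [15, Theorem 1.1] says that a sum of independent positive semidefinite matrices of size at most $k$, each of norm at most $1/q$ and with mean sum of norm $1/q$, has norm at least $\xi/q$ with probability at most $k(e/\xi)^\xi$, for $\xi\ge1$. Taking $\xi=\sqrt q$ shows that, under full independence,

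$$\mathbf E\operatorname{tr}X^p\le2kq^{-p/2}.$$

This expectation is the same under $p$-wise independence. Hence $\|X\|\le1/2$ except with probability $2^{p+1}kq^{-p/2}$. In that case

$$\|w_{F\setminus L}\|^2\le\|Dw\|^2\le2\|(Dw)_B\|^2\le2\|w_B\|^2 .$$

Now take an orthonormal basis of the restriction of $V$ to $F\setminus L$. For each basis vector $\phi$, Hoeffding's inequality gives $\mathbf E\langle\phi,\zeta\rangle^p\le C_pq^p$ under full independence, and therefore under $p$-wise independence. So all these inner products are at most $q^2$ in absolute value, except with probability $C_pkq^{-p}$. The Cauchy–Schwarz inequality gives the second bound. ∎

### 5.2 One stage

**LEMMA 6.** *Fix a $k$-assignment and $h\le R$. With probability at least $1-C_pKkq^{-p/2}$, every $w\in V_{b_h}$ satisfies*

$$|\langle w,f_h\rangle|\le5K^{3/2}q^2\sqrt k\,\|w^{\le h}\|.$$

*Proof.* By (S1), each child has one source in each slot of $F$. Restrict its subspace to these coordinates. By (S3), Lemma 5 applies to the restricted subspace and gives a set $L_\lambda$. The choice of active children depends only on $\omega_h$, so by a union bound we may assume (6) for all of them. Let $L$ be the union of their sets $L_\lambda$, so that $|L|\le Kkq$.

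Write $w=\sum_\lambda w^\lambda$ over the active children, with $w^\lambda\in V_{b^\lambda}$. Let $w_i^\lambda$ be the coefficient of $w^\lambda$ in slot $i\in F$. By (S2), private coefficients cannot cancel between children, so $\|w_B^\lambda\|\le\|w^{\le h}\|$.

The slots in $L$ contribute to $\langle w,f_h\rangle$ through at most $K|L|$ coordinates of $w^{\le h}$, each multiplied by at most $q$ in absolute value. Their contribution is at most $Kq^{3/2}\sqrt k\,\|w^{\le h}\|$. The other slots contribute

$$\sum_\lambda\Big(\sum_{i\in F\setminus L_\lambda}\zeta_iw_i^\lambda-\sum_{i\in L\setminus L_\lambda}\zeta_iw_i^\lambda\Big).$$

By (6) and the Cauchy–Schwarz inequality, each term of the outer sum is at most

$$2\big(q^2\sqrt k+q\sqrt{|L|}\big)\|w^{\le h}\|$$

in absolute value. Adding these bounds proves the lemma. ∎

The bound does not involve $m$, and its right-hand side involves only sources that the later stages do not share. This lets us iterate.

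### 5.3 The later stages

We now complete the proof of Proposition 4. Fix a $q$-assignment and $h\le R$, and let $\mathcal U$ have failure probability $q^{-a'}$. For $h\le g\le R$, call a block $b_g$ *good* if

$$|\langle w,f_h\rangle|\le\beta_g\|w^{\le h}\|\quad\text{for all }w\in V_{b_g},\qquad\text{where }\beta_g=K^2q^4q^{\mu(g-h)} .$$

Let $\eta_g$ be the probability that $b_g$ is not good. Lemma 6 gives $\eta_h\le C_pKq^{1-p/2}$. We claim that, for $g>h$,

$$\eta_g\le q^{-a'}+K\eta_{g-1}. \tag{7}$$

Condition on all choices except $\omega_g$. Let $O_\lambda$ be the set of sources in $P(b^\lambda)$ whose slots have depth at most $h$. These sets are disjoint by (S2). Define a linear map $\Phi$ into $\mathbf R^\Lambda$ by

$$\Phi(w)_\lambda=\begin{cases}\langle w_{O_\lambda},f_h\rangle/\beta_{g-1}&\text{if }b^\lambda\text{ is good},\\0&\text{otherwise.}\end{cases}$$

It sends $V_{b^\lambda}$ into $\mathbf Re_\lambda$. So the images of the subspaces in this copy of $\mathcal U$ form a $q$-assignment on $\mathcal U$, and this assignment does not depend on $\omega_g$.

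Suppose all active children are good, and let $w=\sum_\lambda w^\lambda\in V_{b_g}$. Then $w_{O_\lambda}=(w^\lambda)^{\le h}$ for active $\lambda$, and $w_{O_\lambda}=0$ otherwise. Therefore

$$\langle w,f_h\rangle=\beta_{g-1}\langle\Phi(w),\mathbf 1\rangle,\qquad\|\Phi(w)\|\le\|w^{\le h}\|.$$

So $b_g$ is good whenever the inequality in (b) holds at $\omega_g$. By (S3), the probability that some active child is not good is at most $K\eta_{g-1}$. This proves (7).

Neither $K$ nor $R$ depends on $p$ or $a'$. Taking $p$ and $a'$ large, we can make the sink good for every $h$, except with probability $q^{-a}$. Since $\sqrt m=q^{\mu R}$, identity (4) then gives, for all $w\in V_{b_R}$,

$$|\langle w,\mathbf 1\rangle|\le2q^R\big(RK^2q^4q^{\mu R}+q^{\mu R}\big)\|w\|\le q^{R(\mu+3)}\|w\|.$$

The last step uses $R=2\nu+5$. This proves (b), and with it Proposition 4. ∎

### 5.4 Proofs of Theorems 1 and 2

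Iterate Proposition 4 from $(\nu_1,\mu_1)=(2,1)$. Then

$$\frac{\nu_{j+1}}{\mu_{j+1}}=\frac{\nu_j/\mu_j+2}{1+3/\mu_j}.$$

Since $\mu_2=36$ and $\mu_{j+1}\ge9\mu_j$, we have $\prod_j(1+3/\mu_j)<5$. By induction,

$$\frac{\nu_j}{\mu_j}\ge\frac{2j}{\prod_{j'<j}(1+3/\mu_{j'})}\ge\frac{2j}5. \tag{8}$$

Choose an achievable pair with $2\mu/\nu<\epsilon$, and take $a=\nu+1$. By Bertrand's postulate there is a prime $q$ with $N\le cq^\nu\le2^\nu N$. If $k\le N^{1/\nu}$, then $k\le q$. By (a), (b) and (2), all but a fraction $2q^{-a}\le1/N$ of the sinks have $N_o(H)\ge N$ and $M_o(H)\le q^{2\mu}\le N^\epsilon$. This proves Theorem 1.

For Theorem 2, use the construction of §4.1 with $R=1$, with $\mathcal U$ a single sink joined to $K=q^4$ sources, and with $r=\lceil18/\delta\rceil-4$. Choose $q$ so that $2N\le q^{r+4}\le2^{r+5}N$. Then $k\le N^{1-\delta}$ implies $k\le q^{r-14}$.

Take $p$ large. By (3), (4) and Lemma 6, all but a fraction $1/N$ of the sinks have $|P(o)|\ge N$ and

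$$|\langle w,\mathbf 1\rangle|\le\big(5q^8\sqrt k+2q\sqrt m\big)\|w\|\le7q\sqrt m\,\|w\|\qquad(w\in V_o).$$

So $M_o(2)\le49q^{r+2}=O(N^{1-2/(r+4)})$. This is at most $N^{1-\delta/20}$ for large $N$, since $r+4\le19/\delta$. ∎

## 6. LINEAR SCHEMES WITH AN INFINITE NUMBER OF MEASUREMENTS

The loss in Theorem 1 need not disappear with time, even under the joint connectivity condition of [17].

**THEOREM 7.** *Let $\epsilon$, $\gamma$ and $N$ be as in Theorem 1. On the same nodes there is an infinite schedule in which every node measures infinitely often and the infinitely occurring graphs are jointly connected, with the following property. For every linear scheme of dimension $k\le N^\gamma$, all but a fraction $1/N$ of the sinks satisfy*

$$N_o(t)\ge\tfrac14N^{1-\epsilon}M_o(t)\qquad\text{for infinitely many }t.$$

*Proof.* Repeat the following phase forever. First, every node takes one measurement and all links are active for one step. Let $T$ be the total number of measurements taken so far. Next, with no links active, each source takes $T$ new measurements. Finally the $H$ graphs of the layered network appear in order, with no further measurements.

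Fix a phase. For a weight vector $w$, let $\Phi(w)_j$ be $T^{-1/2}$ times the sum of its weights on the new measurements of source $j$. Then $\|\Phi(w)\|\le\|w\|$. Take the subspace of each node in layer $t$ after $t$ of the layered graphs have appeared. The images of these subspaces under $\Phi$ form a $k$-assignment.

The $T$ old measurements contribute at most $\sqrt T\|w\|$ to $\langle w,\mathbf 1\rangle$. By §5.4, at the end of the phase all but a fraction $1/N$ of the sinks have $N_o\ge TN$ and

$$|\langle w,\mathbf 1\rangle|\le\sqrt T\,\|w\|+\sqrt T\,|\langle\Phi(w),\mathbf 1\rangle|\le2\sqrt T\,N^{\epsilon/2}\|w\|.$$

For these sinks $M_o\le4TN^\epsilon$. Since this holds in every phase, the sinks for which it holds only finitely often make up a fraction at most $1/N$. ∎

Our proof of Theorem 3 uses fully independent slot depths, which is why its networks are exponentially large. We have not been able to avoid this.

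**CONJECTURE 8.** *Theorem 3 holds on networks with at most $N^C$ nodes.*

## APPENDIX

In this appendix we prove Theorem 3. We use the recursion of §4 with one change: $\mathcal P$ is now the space of all functions $I\to\mathbf F_q$. The $\zeta_i$ are then independent. The number of sources is still $q^{O(1)}$, and the number of nodes is at most $\exp(q^{O(1)})$. Facts (S1)–(S3) and identity (4) are unchanged. Property (a) holds because (3) fails with exponentially small probability.

In a *sign scheme*, each source $j$ holds an independent fair sign $\sigma_j$. Every other node $v$ computes from its inputs a state $Z_v$ with at most $2^s$ values. Write $\|\cdot\|_p$ for the $L^p$ norm over all random choices. Constants $C_p$ may now also depend on the step of the recursion. We replace (b) by the following property.

* **(b′)** For every even $p$ there is $\gamma>0$ such that, for large $q$, every sign scheme with $s\le q^\gamma$ satisfies
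$$\Big\|\,\mathbf E\Big[\sum_{j\in P(o)}\sigma_j\ \Big|\ o,Z_o\Big]\Big\|_p\le C_pq^\mu .$$

For the pair $(2,1)$ this is Khintchine's inequality. We show that the recursion of Proposition 4 preserves it. The first lemma replaces Lemma 5.

**LEMMA 9.** *Let $\sigma$ be uniform on $\{\pm1\}^F$, where $|F|\le m$. Let $Z$ be jointly distributed with $\sigma$ and take at most $2^s$ values. Let the $\zeta_i$ be independent with distribution (5), and independent of $(\sigma,Z)$. Put*

$$\alpha_i=\mathbf E[\sigma_i\mid Z,A,\sigma_{A\setminus\{i\}}],\qquad\Sigma=\sum_{i\in F}\zeta_i\alpha_i,\qquad Q=\sum_{i\in A}\alpha_i^2 .$$

*For even $p$ and large $q$, we have $\|\Sigma\|_p+\|Q\|_p\le C_pq\,(s+\log m)^{2p}$.*

*Proof.* For $U\subseteq F$, let $G(U)$ be the conditional probability of the observed value of $Z$ given the observed $\sigma_U$. By Bayes' rule,

$$1+\alpha_i\sigma_i=G(A\cup\{i\})/G(A\setminus\{i\}). \tag{9}$$

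Any ratio of this form lies in $[0,2]$.

*Expanding the moment.* Write either $\Sigma$ or $Q$ as $\sum_i\xi_i$, where $\xi_i=\zeta_i\alpha_i$ or $\xi_i=1_{i\in A}\,\alpha_i^2$. For a tuple $\mathbf i\in F^p$ with set of entries $J$, let $\Psi_{\mathbf i}$ be the expectation of $\prod_l\xi_{i_l}$ over $\zeta_J$. It is a function of $\sigma$, $Z$ and $A\setminus J$. The set $A\setminus J$ is distributed as $A$ conditioned on $A\cap J=\emptyset$, an event of probability at least $1/2$. Hence

$$\mathbf E\Big(\sum_i\xi_i\Big)^p\le2\,\mathbf E\sum_{\mathbf i\in B^p}|\Psi_{\mathbf i}|. \tag{10}$$

We bound the last sum with $A$, $\sigma$ and $Z$ fixed.

*Fourier coefficients.* For disjoint $S,U\subseteq B$, put $\sigma^S=\prod_{i\in S}\sigma_i$ and

$$c(S|U)=\sigma^S\,\mathbf E[\sigma^S\mid Z,\sigma_{A\cup U}].$$

Fourier inversion gives, for $U'\subseteq B\setminus U$,

$$G(A\cup U\cup U')=G(A\cup U)\Big(1+\sum_{\emptyset\ne S\subseteq U'}c(S|U)\Big). \tag{11}$$

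Let $D=1+\max\log(1/G(A\cup U))$, where the maximum is over $U\subseteq B$ with $|U|\le p$. For such $U$, the conditional density $\varphi$ of $\sigma_{B\setminus U}$, relative to the uniform distribution, is at most $e^D$.

Bonami's inequality [9, Chapter 9] states that $\|\chi\|_b\le(b-1)^{p/2}\|\chi\|_2$ for a polynomial $\chi$ of degree at most $p$ in fair signs and $b\ge2$. Apply it to the part $\chi$ of $\varphi$ of degree at most $p$, with $b=D+1$. Hölder's inequality gives $\|\chi\|_2^2=\langle\varphi,\chi\rangle\le e^{D/b}\|\chi\|_b$, and so

$$\sum_{1\le|S|\le p}c(S|U)^2\le C_pD^p . \tag{12}$$

*Removing the large coefficients.* Put $\kappa=2^{-p-2}$. Given $J$, start with $J_0=\emptyset$. While some $U\subseteq J_0$ and nonempty $S\subseteq J\setminus J_0$ have $|c(S|U)|>\kappa$, add $S$ to $J_0$. Call the final $J_0$ the *core*, and let $J_1=J\setminus J_0$. There are at most $p$ steps, and by (12) each has at most $C_pD^p$ possible outcomes. So at most $C_pD^{p^2}$ different cores occur.

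Substitute (11) into (9). This expresses $\Psi_{\mathbf i}$ as a rational function of the numbers $c(S|U)$, with $\emptyset\ne S\subseteq J_1$ and $U\subseteq J_0$. The ratios of values of $G$ that remain involve only $A$ and the core, and we treat them as constants in $[0,2]$. This rational function is analytic and bounded by $C_pq^p$ on the complex polydisc of radius $2\kappa$. The actual arguments have modulus at most $\kappa$.

Fix $j\in J_1$, and multiply every variable with $j\in S$ by a small number $\varepsilon$. Then $\alpha_j=O(\varepsilon)$, and we claim that $\Psi_{\mathbf i}=O(\varepsilon^2)$. This is immediate for $Q$, and for $\Sigma$ when $j$ occurs more than once in $\mathbf i$. In the remaining case, $\alpha_j$ does not depend on $\zeta_j$, the other factors depend on $\zeta_j$ only through terms of order $\varepsilon$, and $\mathbf E\,\zeta_j=0$.

So in every monomial of the Taylor series, each $j\in J_1$ lies in at least two of the sets $S$, counted with multiplicity. Every such monomial is divisible by one of degree at most $2p$ with the same property. By Cauchy's estimates, $|\Psi_{\mathbf i}|$ is at most $C_pq^p$ times the sum of the absolute values of these boundedly many monomials.

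*Summing over tuples.* Fix the core, the pattern of repetitions and core entries in $\mathbf i$, and the shape of the monomial. Sum over the elements of $J_1$ one at a time. Each occurs in at least two factors, so repeated use of the Cauchy–Schwarz inequality bounds the sum by the product of the $\ell^2$ norms of the factors. By (12), this product is at most $C_pD^{p^2}$. Summing over cores gives

$$\sum_{\mathbf i\in B^p}|\Psi_{\mathbf i}|\le C_pq^pD^{2p^2}.$$

For each fixed $U$ and $z>0$, we have $\Pr(G(A\cup U)\le z)\le2^sz$. A union bound over at most $(m+1)^p$ sets gives $\mathbf ED^{2p^2}\le C_p(s+\log m)^{2p^2}$. Substituting into (10) proves the lemma. ∎

The second lemma replaces the map $\Phi$ of §5.3.

**LEMMA 10.** *Let $\mathcal U$ satisfy (a) and (b′), and fix an even $p$. Let $\mathcal F$ be side information, given which the source values $Y_\lambda$ are independent. Let $\psi_\lambda$ be a function of $(Y_\lambda,\mathcal F)$ with*

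$$\mathbf E[\psi_\lambda\mid\mathcal F]=0,\qquad\|\psi_\lambda\|_{(\nu+1)p}=O(\beta).$$

*Suppose the other nodes compute $s$-bit states, with $s\le q^\gamma$, by rules that may depend on $\mathcal F$. Then for an independent uniform sink $\omega$,*

$$\Big\|\,\mathbf E\Big[\sum_{\lambda\in P(\omega)}\psi_\lambda\ \Big|\ \mathcal F,\omega,Z_\omega\Big]\Big\|_p=O(\beta q^{\mu+1}).$$

*Proof.* Let $\psi'_\lambda$ be $\psi_\lambda1_{|\psi_\lambda|\le q\beta}$, centered given $\mathcal F$. The moment assumption gives $\|\psi_\lambda-\psi'_\lambda\|_p=O(\beta q^{-\nu})$. By (a), the differences contribute $O(\beta)$ in total.

Given $\mathcal F$ and the source values, draw independent signs $\sigma_\lambda$ with means $\psi'_\lambda/(2q\beta)$. Then $\psi'_\lambda$ may be replaced by $2q\beta\sigma_\lambda$ inside the conditional expectation.

Given $\mathcal F$, the pairs $(\sigma_\lambda,Y_\lambda)$ are independent and the signs are fair. So we can generate them by first drawing a candidate value of $Y_\lambda$ for each of the two signs, and then drawing the sign. Conditioned on $\mathcal F$ and the candidates, the network runs a sign scheme. Now apply (b′) and Jensen's inequality. ∎

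We can now carry out the recursion. Fix $h\le R$ and a sign scheme. Let $\mathcal D$ consist of all the choices of §4.2, together with the signs in slots of depth greater than $h$. For $h\le g\le R$, put

$$\psi_g=\mathbf E\Big[\sum_{j\in P(b_g)}f_h(j)\,\sigma_j\ \Big|\ \mathcal D,Z_{b_g}\Big].$$

First let $g=h$. The state of $b_h$ is a function of the states $Z^\lambda$ of its active children. By (S1) and (S2), the children are independent given the shared signs $\sigma_A$. By (S3), Lemma 9 applies to each child, giving variables $\alpha_i^\lambda$, $\Sigma^\lambda$ and $Q^\lambda$.

Given $\sigma_A$ and all the $Z^\lambda$, the sign of child $\lambda$ in a private slot $i$ has mean $\alpha_i^\lambda$. Given $\sigma_{A\setminus\{i\}}$ and all the $Z^\lambda$, the sign in a shared slot $i$ has mean

$$\frac{\prod_\lambda(1+\alpha_i^\lambda)-\prod_\lambda(1-\alpha_i^\lambda)}{\prod_\lambda(1+\alpha_i^\lambda)+\prod_\lambda(1-\alpha_i^\lambda)}=\sum_\lambda\alpha_i^\lambda+O\Big(\Big(\sum_\lambda|\alpha_i^\lambda|\Big)^2\Big).$$

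The estimate follows by expanding the products if $\sum_\lambda|\alpha_i^\lambda|\le1/2$, and from the left side lying in $[-1,1]$ otherwise.

We use these formulas only for slots with $\zeta_i\ne0$. For these slots, both conditionings include all signs of depth greater than $h$ in $P(b_h)$. By the tower property, $\psi_h$ is therefore a conditional expectation of

$$\sum_\lambda\Sigma^\lambda+O\Big(qK\sum_\lambda Q^\lambda\Big).$$

When $s\le q^{1/(2p)}$, Lemma 9 gives $\|\psi_h\|_p\le C_pK^2q^3$.

For $g>h$, let $\mathcal F$ be $\mathcal D$ with $\omega_g$ omitted. By (S2), the children of $b_g$ are independent given $\mathcal F$. Let $\psi^\lambda$ be the analogue of $\psi_{g-1}$ for the child $b^\lambda$. It is centered given $\mathcal F$, and by (S3) it has the distribution of $\psi_{g-1}$. Moreover,

$$\psi_g=\mathbf E\Big[\sum_{\lambda\in P(\omega_g)}\psi^\lambda\ \Big|\ \mathcal F,\omega_g,Z_{b_g}\Big].$$

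Lemma 10 and induction on $g$ give

$$\|\psi_g\|_p\le C_pK^2q^3q^{(\mu+1)(g-h)} .$$

Each $p$ requires only finitely many higher moments, so a positive $\gamma$ suffices.

By (4), Jensen's inequality and Khintchine's inequality, the norm in (b′) for the new network is at most

$$C_pq^R\big(K^2q^3q^{(\mu+1)R}+\sqrt m\big)=O\big(q^{R(\mu+3)}\big).$$

Thus (b′) is preserved.

Finally we return to Gaussian measurements. By (8) we may choose a pair with $(2\mu+4)/\nu<\epsilon$, and we choose $q$ as in §5.4. Apply Lemma 10 with $p=2$, with $\mathcal F$ the shared seed, and with $\psi_j=y_j-\theta$. The conditional expectation in that lemma is the score of $Z_o$ with respect to $\theta$; this identity also underlies the communication bounds of [1]. Hence the mean absolute score, averaged over sinks, is $O(q^{\mu+1})$, uniformly in $\theta$.

Integrate from $\theta=0$ to $\theta_1=q^{-\mu-2}$. The total variation distance between the two distributions of the state and seed is $O(1/q)$ on average over the sinks. So it is at most $1/2$ for all but a fraction $O(1/q)$ of them.

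At such a sink, every test between $0$ and $\theta_1$ errs with probability at least $1/4$ under one of the two values. Every estimate therefore has mean-square error at least $\theta_1^2/16\ge N^{-\epsilon}$ under one of them. Together with (a), and after decreasing $\gamma$ if necessary, this proves Theorem 3. ∎
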